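# Mediocre analogs follow the Gamma law for most catalog sizes after a Gaussian perturbation of the search

Claude

*Autonomous unpublished manuscript*

## Abstract

The distances from a target to its $K$ best analogs are commonly described by a two-parameter Gamma law. Its derivation assumes that the mass of very small balls is a power of their radius, yet atmospheric catalogs do not reach such balls. We prove the law in the opposite regime, where good analogs are not expected. The states have an arbitrary distribution within distance 1 of the target, subject to one condition: no ball of a fixed radius $\theta$ has probability above $e^{-S}$. The catalog consists of $L$ independent draws. The search is perturbed either by Gaussian noise of standard deviation $1/R$ on each coordinate of the target, or by a Gaussian projection onto $R^2\ge\theta S$ coordinates. For a fixed perturbation, we measure the Kolmogorov distance between the law of the $K$ best distances and a Gamma law with suitable parameters. Its average over the perturbation and over $\log L\le S$ is at most $C(R/S+(\log S)^{-1/2})$, where $C$ depends only on $K$ and $\theta$. The term $R/S$ cannot be improved. When $S$ is large and $R\ll S$, binary outcomes attached to the best analogs are also nearly independent of their distances, in the same averaged sense. The fitted dimension is typically at least of order $S$, whatever the dimension of the attractor.

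## 1. Introduction

The first systematic search for atmospheric analogs produced only mediocre ones (Lorenz 1969). Van den Dool (1994) traced this outcome to the exponential cost of each degree of freedom, and Nicolis (1998) showed how strongly the waiting time for a good analog fluctuates.

Platzer et al. (2021) turned from waiting times to distances. For a catalog of size $L$, they obtained the density

$$p_k(r)=dLr^{d-1}\frac{(Lr^d)^{k-1}}{(k-1)!}e^{-Lr^d}$$

for the suitably rescaled distance of the $k$-th analog, together with the joint law of the first $K$ distances. We call this the Gamma law. Its parameter $d$ is interpreted as a local dimension, and the same model underlies widely used dimension estimators (Faranda et al. 2017). The derivation needs Poisson statistics for visits to small balls, which are known for many chaotic systems (e.g., Chazottes and Collet 2013). It also needs the mass of those balls to scale as $r^d$.

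The second requirement is problematic. Del Amo et al. (2024) found that it fails on standard fractal attractors. Moreover, the relevant balls are not small. The wind data of Platzer et al. (2021) have an effective size near 2000 and $d\approx13$, so that $L^{-1/d}\approx0.56$. The Gamma law nevertheless describes these data reasonably well. This raises the question of whether it has a second origin, unrelated to fine-scale geometry.

We show that it does. Assuming only that the states are bounded and that good analogs are rare, we obtain the Gamma law for independent catalogs of most sizes. The search must be perturbed, either by observation noise on the target or by random dimension reduction. Some perturbation is necessary, and we determine the order of magnitude required. No density, scaling property or independence between coordinates is assumed, and the bounds do not depend on the ambient dimension.

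The theorems are stated and the main one is proved in section 2. Section 3 relates them to earlier work and to the practice of analog methods. Section 4 gives an example that shows the threshold to be optimal.

## 2. Theory

### a. Catalogs without good analogs

Let $\mu$ be a Borel probability measure on $\mathbb R^n$, let $z$ be a target, and let $B_{y,r}$ be the closed Euclidean ball with center $y$ and radius $r$. For $0<\theta<1$ and $S\ge2$, our hypothesis is

$$\mu(B_{z,1})=1,\qquad \mu(B_{y,\theta})\le e^{-S}\quad\text{for every }y\in\mathbb R^n. \tag{1}$$

The first condition fixes the unit of length. The second says that a catalog much smaller than $e^S$ is unlikely to contain a state within $\theta$ of any given point. For example, take a measure on $[0,1]^n$ with density at most $C_0^n$, and use the root-mean-square distance. Then (1) holds with $S$ proportional to $n$ once $\theta$ is small. Singular and discrete measures are also allowed.

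We consider two ways of measuring the distance $r(x)$ from a state $x$ to the target.

- **(a) Noisy target.** Here $r(x)=|x-z-\sigma g|$, where $\sigma>0$ and $g$ is a standard Gaussian vector. We put $R=1/\sigma$.
- **(b) Random dimension reduction.** Here $r(x)=|G(x-z)|/\sqrt N$, where $G$ is an $N\times n$ matrix of independent standard Gaussians and $N\ge\theta S$. We put $R=\sqrt N$.

In case (a) we write $N=1$ and $G=-g^{\mathsf T}$, so that $G$ always denotes the perturbation.

The catalog consists of $L$ independent draws from $\mu$, independent of $G$. Their sorted distances are $r_1\le r_2\le\cdots$, with ties broken at random. We write $\mathbb P_G$ for probability over the catalog at fixed $G$.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. The Gamma law with parameters $d,\rho>0$ has the distribution function

$$\mathcal G(t)=\mathbb P\big(\rho(\Gamma_k/L)^{1/d}\le t_k\text{ for all }k\le K\big),\qquad t\in\mathbb R^K.$$

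For $\rho=1$ this is the joint law of Platzer et al. (2021). Its error at fixed $G$ is

$$\mathcal E(L)=\sup_t\big|\mathbb P_G(r_k\le t_k\text{ for all }k\le K)-\mathcal G(t)\big|.$$

We average over the perturbation, and logarithmically over the catalog size:

$$\operatorname{Av}y=\frac1S\sum_{K\le L\le e^S}\frac{\mathbb E\,y(L)}{L}.$$

### b. Main result and a simple scaling argument

Throughout, $c$ and $C$ are positive constants that depend only on $K$ and $\theta$, and

$$\eta=\frac RS+\frac1{\sqrt{\log S}}.$$

**Theorem 1.** *Assume (1), with search (a) or (b). There are parameters $d,\rho>0$, depending on $\mu$, $z$, $L$ and the perturbation but not on the catalog, such that*

$$\operatorname{Av}\mathcal E\le C\eta\qquad\text{and}\qquad \operatorname{Av}(1/d)\le C/S .$$

*In case (b), also $\operatorname{Av}\mathbf 1\{d>tN\}\le C/t$ for every $t>0$.*

The error thus vanishes as $S\to\infty$ when $\sigma\gg1/S$, or when $\theta S\le N\ll S^2$.

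The threshold has a simple explanation. The logarithm of the mass of a ball falls by at least $S$ as its radius goes from 1 to $\theta$. Consecutive analog distances therefore typically differ by at most about $1/S$. The perturbation moves each distance by about $1/R$, so it reshuffles the analogs when $R\ll S$.

This is not a proof, because one perturbation moves all states in a correlated way and the best analogs are selected far in its tail. We will redraw only a small part of the perturbation and condition on its action along a few leading directions. What remains acts almost like independent noise. This yields a one-sided convexity inequality, which becomes an approximate equality after averaging over $L$.

### c. Full distribution of the distances

If $R>S$ or $S\le C$, Theorem 1 holds with $d=S$ and $\rho=1$. We therefore assume that $R\le S$, so that $N\le S^2$, and that $S$ is large. We also translate $z$ to the origin.

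#### 1) Quantiles

The unit ball of an $m$-dimensional subspace $V$ has a $\theta/2$-net with at most $(5/\theta)^m$ points. By (1),

$$\mu\{x:\operatorname{dist}(x,V)\le\theta/2\}\le(5/\theta)^me^{-S}. \tag{2}$$

Put $H_G(x)=\Phi(x,Gx)$, where $\Phi(x,y)=|x|^2/(2\sigma)+y$ in case (a) and $\Phi(x,y)=|y|$ in case (b). Then $r^p$ is an increasing affine function of $H_G$, with $p=2$ in case (a) and $p=1$ in case (b).

For negative integers $j$, called levels, define

$$F(u)=\mu\{x:H_G(x)\le u\},\qquad u_j=\inf\{u:F(u)\ge e^j\},\qquad w_j=u_j-u_{j-1}.$$

These satisfy

$$F(u_j-)\le e^j\le F(u_j). \tag{3}$$

For $|x|\le1$, the map $G\mapsto H_G(x)$ is 1-Lipschitz in the Hilbert–Schmidt norm. Hence so is each $u_j$.

Let $\mathcal I=\mathbb Z\cap[-S+S^{2/3},-1]$ and $c_0=\theta e^{-1/2-2/\theta}$. Let $\mathcal U=\mathbb R$ in case (a) and $\mathcal U=[c_0\sqrt N,\infty)$ in case (b). The following bounds are proved in appendix A.

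**Lemma 1.** *There is an event $\Omega_0$ of probability at least $1-Ce^{-S/2}$ on which $u_j\in\mathcal U\cap[-2\sqrt S,R+\sqrt S]$ for all $j\in\mathcal I$. For $j-1,j\in\mathcal I$ and $\delta>0$,*

$$\mathbb P(\Omega_0,\ w_j\le\delta)\le C\sqrt{N+S}\,\delta. \tag{4}$$

Let $\Omega$ be the part of $\Omega_0$ on which all these $w_j$ exceed $S^{-3}$. By (4), $\mathbb P(\Omega^c)\le C/S$. On $\Omega$, the sum of these $w_j$ is at most $T=R+3\sqrt S$.

#### 2) Redrawing a small part of the perturbation

Let $G'$ be an independent copy of $G$, and put $G_\alpha=G\cos\alpha+G'\sin\alpha$. The next estimate is a Gaussian version of the inequality of Takeda (1989). We prove it by the rotation argument of Maurey and Pisier (Pisier 1986).

**Lemma 2.** *Let $h\ge0$ be 2-Lipschitz. For $\alpha,t>0$ and $s\ge2$,*

$$\mathbb P\big(h(G)\ge t,\ h(G_\alpha)=0\big)\le(2\alpha\sqrt s/t)^s\,\mathbb P(h(G)>0).$$

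*Proof.* Almost surely,

$$h(G_\alpha)-h(G)=\int_0^\alpha\nabla h(G_\beta)\cdot\partial_\beta G_\beta\,d\beta .$$

For each $\beta$, the matrices $G_\beta$ and $\partial_\beta G_\beta$ are independent and standard Gaussian. Also, $|\nabla h|\le2\cdot\mathbf 1\{h>0\}$ wherever the gradient exists, and a standard Gaussian variable has $L^s$ norm at most $\sqrt s$. The left side therefore has $L^s$ norm at most $2\alpha\sqrt s\,\mathbb P(h(G)>0)^{1/s}$. Markov's inequality concludes. ∎

Call a continuous function $f:\mathbb R\to[0,\infty)$ *$\kappa$-convex* if it is identically zero or if $\log f(u)+\kappa u^2/2$ is finite and convex on $\mathcal U$. By Hölder's inequality, this convexity is preserved under mixtures.

For a standard Gaussian $\xi\in\mathbb R^N$, a vector $y\in\mathbb R^N$ and $0<a\le1$,

$$u\mapsto\mathbb P\big(\Phi(x,y+a\xi)\le u\big)\quad\text{is }(1+c_0^{-2})a^{-2}\text{-convex}. \tag{5}$$

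Indeed, in case (a) this function is an integral of translates of $e^{-u^2/2a^2}$. In case (b) it is proportional to

$$\int_{|v|\le1}u^Ne^{-|uv-y|^2/2a^2}\,dv,$$

and the logarithm of the integrand has second derivative at least $-N/u^2-a^{-2}$.

Set $W=\lfloor(\log S)/60\rfloor$. Choose multiples $j_0$ and $j_1$ of $W$ within $W$ of $-S+2S^{2/3}$ and $-S^{2/3}$, respectively. For $j\in\mathcal J=\mathbb Z\cap(j_0,j_1]$, define

$$\Delta_j=\min\big(u_{j+2W}-u_j,\ \sqrt W\big),\qquad\kappa_j=C_1W/\Delta_j^2,$$

where $C_1$ is a large constant depending on $\theta$.

**Proposition 3.** *Fix $j\in\mathcal J$ and a measure $\mu'\le\mu$. There is an event $\Omega_j$, depending on $(G,G')$ and of probability at least $1-CS^{-1/40}$, with the following property. On $\Omega\cap\Omega_j$, some $\kappa_j$-convex function $f$ satisfies*

$$|\mu'\{H_G\le u\}-f(u)|\le e^{j-2W}\qquad\text{for all }u\le u_j+\Delta_j/2. \tag{6}$$

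*Proof.* Fix a power of two $\Delta\in[S^{-3}/2,\sqrt W]$, and put

$$\alpha=\frac{\Delta}{4e\sqrt{6W}},\qquad Y=G_\alpha,\qquad q=e^{j+2W},\qquad\delta=\tfrac14e^{-4W}.$$

The set $A=\{x:H_Y(x)<u_{j+2W}(Y)\}$ depends only on $Y$, and $\mu(A)\le q$.

*Step 1: few relevant states lie outside $A$.* Let $h_x(G)=(u_{j+2W}(G)-H_G(x))_+$. By (3), $\int\mathbb P(h_x>0)\,d\mu(x)\le q$. Apply Lemma 2 with $t=\Delta/2$ and $s=6W$, and integrate over $x$. This gives

$$\mathbb E\,\mu\{x\notin A:\ H_G(x)\le u_{j+2W}(G)-\Delta/2\}\le e^{-6W}q.$$

The mass of this set is therefore at most $\delta q$, except with probability $4e^{-2W}$.

*Step 2: removing the leading directions.* Let $m=\lfloor\sqrt S\rfloor$. Note that (2) forces $n>m$. Let $V$ be spanned by $m$ leading eigenvectors of $\int_Axx^{\mathsf T}d\mu$, chosen measurably in $Y$. Write $x^\perp$ for the component of $x$ orthogonal to $V$. The matrix has trace at most $q$, so every unit vector $v$ satisfies

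$$\int_A(x^\perp\cdot v)^2\,d\mu(x)\le q/m. \tag{7}$$

Let $A'=\{x\in A:|x^\perp|>\theta/2\}$. By (2) and $j-2W\ge-S+S^{2/3}$, we have $\mu(A\setminus A')\le\delta q$.

*Step 3: a conditional law of large numbers.* We have $G=Y\cos\alpha+\Xi\sin\alpha$, where $\Xi=G\sin\alpha-G'\cos\alpha$ is standard Gaussian and independent of $Y$. Condition on $Y$ and on the restriction of $\Xi$ to $V$. For $x\in A'$,

$$Gx=y_x+a_x\xi_x,\qquad a_x=|x^\perp|\sin\alpha\ge\theta\alpha/4,\qquad\xi_x=\Xi x^\perp/|x^\perp|.$$

Here $y_x$ is fixed by the conditioning and $\xi_x$ is standard Gaussian.

Let $\tilde F(u)=\mu'\{x\in A':H_G(x)\le u\}$, and let $f(u)$ be its conditional mean. By (5), $f$ is $CW\Delta^{-2}$-convex.

The vectors $\xi_x$ and $\xi_{x'}$ have cross-covariance $c_{xx'}I_N$, where $c_{xx'}$ is the cosine of the angle between $x^\perp$ and $x'^\perp$. The inequality of Gebelein (1941) bounds the correlation between any function of $\xi_x$ and any function of $\xi_{x'}$ by $|c_{xx'}|$. It holds for every $N$, since Hermite components of degree $l$ contribute to the covariance with the factor $c_{xx'}^l$. Together with (7) and the Cauchy–Schwarz inequality, it bounds the conditional variance by

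$$\operatorname{Var}\tilde F(u)\le\iint_{A'\times A'}|c_{xx'}|\,d\mu\,d\mu\le\frac{2q^2}{\theta\sqrt m}.$$

Both $\tilde F$ and $f$ increase from 0 to $\mu'(A')\le q$, and $f$ is continuous. For each positive multiple of $\delta q$ below $\mu'(A')$, choose a point where $f$ takes that value. There are at most $1/\delta$ such points. Chebyshev's inequality at these points and monotonicity give $\sup|\tilde F-f|\le2\delta q$, except with probability

$$C\delta^{-3}m^{-1/2}\le CS^{-1/20}.$$

Combining the three steps,

$$|\mu'\{H_G\le u\}-f(u)|\le4\delta q=e^{j-2W}\qquad\text{for }u\le u_{j+2W}-\Delta/2,$$

except with probability $CS^{-1/30}$. Let $\Omega_j$ be the event that this holds for all $O(\log S)$ values of $\Delta$. On $\Omega$, one of these values lies in $(\Delta_j/2,\Delta_j]$, and it gives (6). ∎

#### 3) Most quantiles are evenly spaced

Take $\mu'=\mu$, and call $j\in\mathcal J$ *good* when $\Omega\cap\Omega_j$ occurs. We work on $\Omega$, and let $b$ be the number of levels in $\mathcal J$ that are not good.

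A nonzero $\kappa$-convex function satisfies, for $u<u'<u''$ in $\mathcal U$,

$$\frac{\log f(u')-\log f(u)}{u'-u}\le\frac{\log f(u'')-\log f(u')}{u''-u'}+\frac\kappa2(u''-u). \tag{8}$$

At a good level $j$, (3), (6) and the continuity of $f$ give

$$\log f(u_i)=i+O(e^{-W})\qquad\text{for }j-W\le i\le j.$$

Apply (8) at $u_{j-2},u_{j-1},u_j$. If $w_j>w_{j-1}$, multiplication by $w_j$ yields

$$\log(w_j/w_{j-1})\le\log(1+\kappa_jw_j^2)+Ce^{-W}. \tag{9}$$

If $w_j\le w_{j-1}$, this inequality is trivial.

To sum the right side of (9), we need a similar inequality on blocks of $W$ levels. Put $D_j=u_{j+W}-u_j$, and apply (8) at $u_{j-W}$, $u_j$ and $u_j+\Delta_j/2$. At the last point $f\le2e^{j+2W}$, so

$$\frac{W-1}{D_{j-W}}\le\frac{4W+2}{\Delta_j}+\frac{\kappa_j}2\Big(D_{j-W}+\frac{\Delta_j}2\Big).$$

If $D_{j-W}\le\Delta_j$, the right side is at most $CW/\Delta_j$. In either case $\Delta_j\le CD_{j-W}$. Since $\Delta_j\ge\min(D_j,\sqrt W)$,

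$$\log(D_j/D_{j-W})\le C+D_j/\sqrt W. \tag{10}$$

On $\Omega$, all the $\log w_j$ and $\log D_j$ used here are $O(\log S)$. This bounds the left sides of (9) and (10) at levels that are not good.

The total variation of a finite sequence is at most twice the sum of its increases, plus the distance between its end values. Let $a$ run over $j_0,j_0+W,\dots,j_1-W$. Since $\sum_aD_{a+W}\le T$, (10) gives

$$\sum_a|\log(D_{a+W}/D_a)|\le C\Big(\frac SW+\frac T{\sqrt W}+(b+1)\log S\Big). \tag{11}$$

Put $y_j=w_j/(u_{j+2W}-u_j)$. On the block $a<j\le a+W$ we have $u_{j+2W}\ge u_{a+2W}$, and hence

$$\sum_{j}\log(1+y_j)\le\sum_j\log\frac{u_{a+2W}-u_{j-1}}{u_{a+2W}-u_j}=\log\Big(1+\frac{D_a}{D_{a+W}}\Big). \tag{12}$$

Moreover, $\sqrt{\kappa_j}\,w_j\le C(w_j+\sqrt W\,y_j)$. Using $\log(1+ty)\le t\log(1+y)$ for $t\ge1$, we find

$$\log(1+\kappa_jw_j^2)\le Cw_j+C\sqrt W\log(1+y_j).$$

With (11) and (12), this gives

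$$\sum_{j\in\mathcal J}\log(1+\kappa_jw_j^2)\le C\Big(T+\frac S{\sqrt W}+(b+1)\sqrt W\log S\Big). \tag{13}$$

By (9) and the same observation on total variation, $\sum_{j\in\mathcal J}|\log(w_j/w_{j-1})|$ also obeys the bound (13).

For good $j$, define the defect

$$\varepsilon_j=|\log(w_j/w_{j-1})|+\log(1+\kappa_jw_j^2)+e^{-W}.$$

Set $\varepsilon_j=1$ for every other integer $j$, and for all $j$ outside the event $\Omega$. Put

$$\bar\varepsilon_j=\sum_{i\in\mathbb Z}e^{-|i|/4}\varepsilon_{j+i}.$$

Since $\mathbb E[b\mathbf 1_\Omega]\le CS^{39/40}$, we have proved

$$\mathbb E\sum_{j\in\mathcal J}\bar\varepsilon_j\le CS\eta. \tag{14}$$

#### 4) From the quantiles to the Gamma law

Suppose that $\varepsilon_l\le c$, with $c$ small. Then $l$ is good. With the corresponding $f$, the function

$$\log f(u)+\tfrac12\kappa_l(u-u_l)^2-l-(u-u_l)/w_l$$

is convex. It is $O(\varepsilon_l)$ at the nearly equidistant points $u_{l-2},u_{l-1},u_l$, and so it is $O(\varepsilon_l)$ between them. By (6),

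$$\log F(u)=l+(u-u_l)/w_l+O(\varepsilon_l)\qquad\text{on }[u_{l-1},u_l]. \tag{15}$$

Work on $\Omega$, fix $j\in\mathcal J$, and put

$$\psi(u)=\log F(u)-j,\qquad\lambda(u)=\frac{u-u_j}{w_j},\qquad\Lambda(s)=\int_{-\infty}^se^{-|t|}\,dt.$$

We claim that

$$\sup_u|\Lambda(\psi(u))-\Lambda(\lambda(u))|\le C\bar\varepsilon_j. \tag{16}$$

We may assume that $\bar\varepsilon_j$ is small. Let $I_*\ge1$ be the largest integer with $e^{I_*/4}\bar\varepsilon_j\le c$. For $1\le I\le I_*$, the defects within distance $I$ of $j$ sum to at most $e^{I/4}\bar\varepsilon_j$. On these levels $w_l/w_j=1+O(e^{I/4}\bar\varepsilon_j)$, so (15) gives

$$|\psi-\lambda|\le CIe^{I/4}\bar\varepsilon_j\le I/2\qquad\text{on }[u_{j-I},u_{j+I}].$$

If $I$ is the smallest positive integer whose interval contains $u$, then $|\psi(u)|\ge I-1$ by (3). The difference in (16) is then at most $CIe^{-I/4}\bar\varepsilon_j\le C\bar\varepsilon_j$. At $u_{j\pm I_*}$, both terms are within $Ce^{-I_*/2}\le C\bar\varepsilon_j$ of the corresponding limit of $\Lambda$. Monotonicity extends the bound to all $u$, which proves (16).

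We now return to distances. Let $\bar F(r)=\mu\{x:r(x)\le r\}$, let $\varrho_j$ be the distance corresponding to $u_j$, and define

$$\gamma_j=1-(\varrho_{j-1}/\varrho_j)^p,\qquad d_j=p/\gamma_j .$$

In case (a), the $\varrho_j$ are at least $\theta$ by (1), and they differ by at most 2. In case (b), Lemma 1 places them in $[c_0,1+\theta^{-1/2}]$. Therefore

$$\sum_{j\in\mathcal J}\gamma_j\le p\log(\varrho_{j_1}/\varrho_{j_0})\le C. \tag{17}$$

Since $r^p$ is affine in $u$,

$$d_j\log(r/\varrho_j)=\gamma_j^{-1}\log(1+\gamma_j\lambda).$$

For $|\lambda|\le1/(2\gamma_j)$, this differs from $\lambda$ by at most $\gamma_j\lambda^2\le|\lambda|/2$. After applying $\Lambda$, the difference is at most $C\gamma_j$ on this range, and by monotonicity also beyond it. With (16),

$$\sup_{r>0}\big|\Lambda(\log\bar F(r)-j)-\Lambda(d_j\log(r/\varrho_j))\big|\le C(\bar\varepsilon_j+\gamma_j). \tag{18}$$

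Given $L$, let $j=-\lfloor\log L\rfloor$. If $j\in\mathcal J$ and $\Omega$ occurs, take $d=d_j$ and $\rho=\varrho_je^{-j/d}$. Otherwise take $d=S$ and $\rho=1$.

We can write $r_k=\bar F^{-1}(U_{(k)})$, where the $U_{(k)}$ are the order statistics of $L$ uniform variables. On $0<s_1<\dots<s_K$, the vectors $(LU_{(k)})_{k\le K}$ and $(\Gamma_k)_{k\le K}$ have densities

$$\frac{L!}{(L-K)!\,L^K}\Big(1-\frac{s_K}L\Big)_+^{L-K}\qquad\text{and}\qquad e^{-s_K}, \tag{19}$$

which differ by at most $C/L$ in $L^1$. Up to this error, we must compare the events $\{\Gamma_k\le L\bar F(t_k)\text{ for all }k\}$ and $\{\Gamma_k\le L(t_k/\rho)^d\text{ for all }k\}$. They can differ only if some $\Gamma_k$ lies between its two thresholds.

Since $1\le Le^j<e$, the variable $\log(\Gamma_k/(Le^j))$ has density at most $C\Lambda'$. On $\Omega$ and for $j\in\mathcal J$, (18) therefore gives

$$\mathcal E(L)\le C(\bar\varepsilon_j+\gamma_j+1/L).$$

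The sizes $L$ belonging to one level satisfy $\sum1/L\le2$, and only $O(S^{2/3})$ of the relevant levels lie outside $\mathcal J$. Thus (14), (17) and $\mathbb P(\Omega^c)\le C/S$ give $\operatorname{Av}\mathcal E\le C\eta$. Equation (17) also gives $\operatorname{Av}(1/d)\le C/S$.

In case (b), $d_j=u_j/w_j\le C\sqrt N/w_j$, so (4) gives $\mathbb P(\Omega,\ d_j>tN)\le C/t$. The default value $d=S$ exceeds $tN$ only if $t<1/\theta$. This completes the proof of Theorem 1. ∎

### d. Outcomes attached to the analogs

Analogs are used through what followed them. Suppose that each catalog entry carries an outcome $\chi\in\{0,1\}$, such as the occurrence of a storm on the next day. The state–outcome pairs are independent draws from an arbitrary joint law with state marginal $\mu$, and they are independent of $G$. Let $\chi_k$ be the outcome of the $k$-th analog.

**Theorem 2.** *Under the assumptions of Theorem 1, and with the same $d$ and $\rho$, there is a probability $\pi=\pi(L,G)$ such that*

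$$\mathcal E^*(L)=\sup_{t,\ \epsilon\in\{0,1\}^K}\Big|\mathbb P_G(r_k\le t_k,\ \chi_k=\epsilon_k\text{ for all }k\le K)-\mathcal G(t)\prod_{k\le K}\pi^{\epsilon_k}(1-\pi)^{1-\epsilon_k}\Big|$$

*satisfies $\operatorname{Av}\mathcal E^*\le C\sqrt\eta$.*

The proof is in appendix B. It rests on the fact that two log-convex functions with a log-affine sum are proportional.

## 3. Consequences for analog methods

### a. Relation to earlier studies

Platzer et al. (2021) fix the system and let the radius tend to zero, with the power law as an input. In Theorem 1 the radii stay bounded below, and the local power law (18) is a conclusion.

The closest results for exponentially large samples come from the theory of random energy models. Ben Arous et al. (2008) proved Poisson statistics for Gaussian Hamiltonians restricted to random subsets of the hypercube of subexponential size. Concetti and Franchini (2026) reached exponential sizes for linear Hamiltonians, with a centering that depends on the disorder. Case (a) for a measure on the hypercube is a model of this linear type. Biroli and Mézard (2024) obtained related statistics for kernel density estimators, under large-deviation and convexity assumptions on the data.

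Those works treat prescribed sample sizes in structured models. Theorem 1 treats most sample sizes, but it holds uniformly over all measures satisfying (1), and its threshold is optimal in that class.

Two ideas in the proof have clear antecedents. Redrawing a small part of a Gaussian field to constrain its extremes was used by Biskup and Louidor (2016). It is related to the characterization of exponential intensities by Ruzmaikina and Aizenman (2005). The variance bound in Step 3 follows the approach of Sudakov (1978) and Diaconis and Freedman (1984) to typical projections. Here it is applied to an exponentially small set of states that is itself selected by the perturbation.

### b. Interpreting and using analog distances

*The perturbation can be slight.* For $S\ll N\ll S^2$, the lemma of Johnson and Lindenstrauss (1984) shows that, with high probability, the projection changes every distance in the catalog by a factor $1+o(1)$. In case (a), if $n\ll S^2$, one can have $\sigma\gg1/S$ while the size $\sigma\sqrt n$ of the noise tends to zero. Case (a) also applies after truncation to empirical orthogonal functions, provided that (1) holds in the reduced space.

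*A good fit does not identify an attractor dimension.* Condition (1) holds for the uniform measure on a long, well-separated periodic orbit of a map, whose dimension is zero. For $R\ll S$ and large $S$, Theorem 1 still gives a good fit, with $d$ typically at least of order $S$. This complements the warning of Eckmann and Ruelle (1992) about dimension estimates of the order of $\log L$.

*Weighting the best analogs by rank brings no gain.* Consider the forecast $\sum_k\omega_k\chi_k$, with fixed nonnegative weights summing to one. By Theorem 2, its mean squared error against any given value $y\in[0,1]$ is

$$(\pi-y)^2+\pi(1-\pi)\sum_k\omega_k^2+O(\mathcal E^*).$$

Equal weights are therefore optimal, up to an error whose average is at most $C\sqrt\eta$. No regularity of the outcome as a function of the state is needed.

*The scaling $r_k\propto k^{1/d}$ needs no independence.* At most ranks, on a logarithmic scale, it holds for an arbitrary fixed archive satisfying (1), such as an observed trajectory.

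**Corollary.** *Let an archive consist of $M$ states within distance 1 of $z$, with at most $m$ in any ball of radius $\theta$, and suppose that $S=\log(M/m)\ge2$. Sort all its distances under search (a) or (b). For $0<\delta<1$, call a rank $k$ regular if some $d>0$ satisfies*

$$|d\log(r_{k'}/r_k)-\log(k'/k)|\le\delta\qquad\text{for }k/2\le k'\le k.$$

*Then*

$$\frac1S\sum_{m\le k\le M}\frac{\mathbb P(k\text{ is not regular})}k\le\frac{C\eta}\delta .$$

*Proof.* Let $\mu$ be the empirical measure of the archive. As before, we may assume that $R\le S$ and that $S$ is large. Suppose that $\Omega$ occurs and that $e^{j-1}<k/M\le e^j$ with $j\in\mathcal J$. Apply (18) at $r_{k'}$ and just below it, using $\bar F(r_{k'}-)\le k'/M\le\bar F(r_{k'})$. Since $\Lambda'$ is bounded below on bounded intervals, $k$ is regular once $\bar\varepsilon_j+\gamma_j\le c\delta$. Markov's inequality, (14) and (17) conclude. ∎

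## 4. A hierarchical example: the threshold is optimal

**Theorem 3.** *Let $\theta=1/4$, and let $S$ and $R$ exceed a constant depending on $K$. There is a finitely supported measure $\mu$ that satisfies (1) for every $z$ in its support and has the following property. For every such $z$, under search (a) or (b), and for every choice of $d(L,G)$ and $\rho(L,G)$,*

$$\operatorname{Av}\mathcal E\ge c\min(1,R/S).$$

*Proof.* Let $J=\lfloor\min(S,R)/A\rfloor$, where $A$ is a large absolute constant. For $\omega\in\{0,1\}^J$ and $1\le i\le\lceil e^S\rceil$, put

$$x_{\omega,i}=\frac1{2\sqrt J}\sum_{l=1}^Je_{\omega_1\dots\omega_l}+\frac12e_{\omega,i},$$

where all the vectors $e$ are orthonormal. Let $\mu$ be uniform on these points.

Two distinct points are at distance $\ell_k=(1/2+k/(2J))^{1/2}$, where $J-k$ is the length of the common prefix of their words. These distances lie in $[1/\sqrt2,1]$, so (1) holds. Seen from a point $z$ of the support, the states form shells $k=0,\dots,J$. We count $z$ itself in shell 0. The shells up to $k$ then have total mass $2^{k-J}$.

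Put $h_k=R\ell_k^2/2$ in case (a) and $h_k=R\ell_k$ in case (b). Consecutive values differ by at least $\tau=R/(4J)\ge A/4$. For $x\ne z$ in shell $k$, Gaussian concentration gives

$$\mathbb P(|H_G(x)-h_k|>t)\le2e^{-(t-1)^2/2}\qquad(t\ge1).$$

Let $I_k=[h_k-\tau/4,h_k+\tau/4]$. The value $H_G(z)=0$ lies below all these intervals.

Take $1\le k<J$ and $2^{J-k}\le L<2^{J-k+1}$. Call a catalog state $x\neq z$ of shell $l$ *misplaced* in either of two cases:

- $l\le k+1$ and $H_G(x)\notin I_l$;
- $l>k+1$ and $H_G(x)\le h_{k+1}+\tau/4$.

The expected number of misplaced states is at most

$$8e^{-(\tau/4-1)^2/2}+\sum_{i\ge1}2^{i+2}e^{-(i\tau/2-1)^2/2}.$$

Let $\zeta$ be the $\mathbb P_G$-probability that some state is misplaced. Then $\mathbb E\zeta\to0$ uniformly as $A\to\infty$.

For $l\in\{k,k+1\}$, put $y=2^{l-1-J}$, so that $y\le1/2$ and $1/2\le Ly\le2$. The lowest occupied shell is $l$ with probability

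$$(1-y)^L-(1-2y)^L\ge(1-y)^L\big(1-(1-y)^L\big)\ge c_1,$$

where $c_1>0$ is absolute. The smallest value of $H_G$ in the catalog therefore falls in each of $I_k$ and $I_{k+1}$ with $\mathbb P_G$-probability at least $c_1-\zeta$. It falls in the gap between them with probability at most $\zeta$.

Under any Gamma law, $r_1^p$ has a Weibull density, which is unimodal. The same holds after the affine change from $r^p$ to $H_G$. The gap is at least as long as either interval, so it receives at least the smaller of their two probabilities. Probabilities of intervals are approximated to within $2\mathcal E(L)$, and hence

$$\zeta+2\mathcal E(L)\ge c_1-\zeta-2\mathcal E(L).$$

For large $A$, this gives $\mathbb E\,\mathcal E(L)\ge c_1/8$ whenever $\max(2,K)\le L<2^J$. Summing over these sizes gives $\operatorname{Av}\mathcal E\ge cJ/S$. ∎

Without any perturbation, the same construction with $J=\lfloor S\rfloor$ gives $r_1$ an atom of mass at least $c_1$ for all $2\le L<2^J$. Condition (1) alone therefore does not imply the Gamma law.

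## 5. Conclusion

The Gamma law for analog-to-target distances does not require a resolved attractor. For bounded states with no ball of radius $\theta$ heavier than $e^{-S}$, it holds as $S\to\infty$ for independent catalogs of most sizes up to $e^S$. It suffices that the target carries Gaussian noise with $\sigma\gg1/S$, or that the data are projected onto $N$ Gaussian coordinates with $\theta S\le N\ll S^2$. The thresholds $1/S$ and $S^2$ are optimal over this class of distributions.

The result does not cover every catalog size, nor the first few analogs in a catalog of dependent consecutive states. The term $(\log S)^{-1/2}$ decays slowly and is not claimed to be optimal. The theorem thus establishes a general mechanism for the law, but it does not give a numerical error bound for a catalog of a few thousand wind fields.

## Appendix A: Proof of Lemma 1

*Range of the quantiles.* In both cases, $\mathbb P(H_G(x)>R+\sqrt S)\le e^{-S/2}$ for $|x|\le1$. By Markov's inequality, $F(R+\sqrt S)\ge1/2$ except with probability $2e^{-S/2}$.

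In case (a), $\mathbb EF(-2\sqrt S)\le e^{-2S}$, so $F(-2\sqrt S)\le e^{-S}$ except with probability $e^{-S}$.

In case (b), the Chernoff bound for the chi-squared law gives, for $|x|>\theta$,

$$\mathbb P(|Gx|\le c_0\sqrt N)\le(\sqrt e\,c_0/\theta)^N=e^{-2N/\theta}\le e^{-2S}.$$

With (1), $F(c_0\sqrt N)\le2e^{-S}$ except with probability $e^{-S}$. These bounds on $F$ define $\Omega_0$ and give the stated range.

*Spacing of the quantiles.* We show that a very small spacing would allow a rotation of $G$ to lower the mean of the smallest values of $H_G$ at first order. Rotation invariance makes this rare.

Let $\hat H_G=H_G$ in case (a) and $\hat H_G=(N+H_G^2)^{1/2}$ in case (b). Then $\hat H_G$ is an increasing 1-Lipschitz function of $H_G$. Let $\omega_x$ be its gradient with respect to $Gx$, so that $|\omega_x|\le1$. Its Hessian with respect to $Gx$ is zero in case (a) and has norm at most $N^{-1/2}$ in case (b).

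Put $q=2e^{j-1}$, let $\mathcal N$ be the set of probability measures $\nu\le\mu/q$, and define

$$\Psi(G)=\min_{\nu\in\mathcal N}\int\hat H_G\,d\nu .$$

A minimizer $\nu_G$ is obtained by normalizing the mass $q$ of $\mu$ on which $H_G$ is lowest, splitting a level set proportionally if necessary.

By Jensen's inequality, every $\nu\in\mathcal N$ satisfies

$$\int|Gx|^2d\nu\le4S+4\log\int e^{|Gx|^2/4}d\mu .$$

Since $\mathbb Ee^{|Gx|^2/4}\le2^{N/2}$, it follows that

$$\mathbb E\sup_{\nu\in\mathcal N}\int|Gx|^2d\nu\le4(N+S). \tag{A1}$$

In particular, $\Psi$ is integrable.

Put $\ell(x)=\omega_x\cdot G'x$. For $0<\alpha\le1$, Taylor's formula gives

$$\hat H_{G_\alpha}(x)=\hat H_G(x)+\ell(x)\sin\alpha+\mathrm{rem}(x).$$

The remainder is at most $\alpha^2|Gx|$ in absolute value, plus $\alpha^2N^{-1/2}(|Gx|^2+|G'x|^2)$ in case (b). By (A1), and because $N\ge\theta S$ in case (b),

$$\mathbb E\sup_{\nu\in\mathcal N}\int|\mathrm{rem}|\,d\nu\le C\alpha^2\sqrt{N+S}. \tag{A2}$$

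Let $\mathcal W=\Omega_0\cap\{w_j\le\delta\}$ and $B=\{x:u_{j-1}\le H_G(x)\le u_j\}$. By (3),

$$\nu_G(B)\ge1/2,\qquad(\mu/q-\nu_G)(B)\ge e/2-1>1/4.$$

Let $\nu_1$ and $\nu_2$ be the normalized restrictions of these two measures to $B$. Draw $(x,x')$ from $\nu_1\otimes\nu_2$, and let $\nu_3$ be the law of the point with the smaller value of $\ell$. Since $\nu_3\le\nu_1+\nu_2$, the measure

$$\nu_G+\tfrac14\mathbf 1_{\mathcal W}(\nu_3-\nu_1)$$

belongs to $\mathcal N$. Use it as a competitor in $\Psi(G_\alpha)$ and take expectations. We have $\mathbb E\Psi(G_\alpha)=\mathbb E\Psi(G)$ and $\mathbb E\int\ell\,d\nu_G=0$, so (A2) gives

$$\mathbb E\Big[\mathbf 1_{\mathcal W}\Big(\sin\alpha\iint(\ell(x)-\ell(x'))_+\,d\nu_1(x)\,d\nu_2(x')-\delta\Big)\Big]\le C\alpha^2\sqrt{N+S}. \tag{A3}$$

Given $G$, the difference $\ell(x)-\ell(x')$ is centered Gaussian with standard deviation

$$\|\omega_xx^{\mathsf T}-\omega_{x'}x'^{\mathsf T}\|_{\mathrm{HS}}\ge|\omega_x|\operatorname{dist}(x,\mathbb Rx').$$

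On $\Omega_0$ we have $|\omega_x|\ge c$ for $x\in B$. Since $\nu_1\le2\mu/q$ and $q\ge e^{-S+S^{2/3}}$, (2) shows that, for each $x'$, this distance exceeds $\theta/2$ with $\nu_1$-probability at least $1/2$. The double integral in (A3) therefore has conditional mean at least $c$, and

$$\mathbb P(\mathcal W)(c\alpha-\delta)\le C\alpha^2\sqrt{N+S}.$$

If $2\delta/c\le1$, the choice $\alpha=2\delta/c$ gives (4). Otherwise (4) is trivial. ∎

## Appendix B: Proof of Theorem 2

We may again assume that $R\le S$ and that $S$ is large. Write $\mu=\mu_0+\mu_1$ according to the outcome. Apply Proposition 3 to $\mu$, $\mu_0$ and $\mu_1$, and call a level good only when it is good for all three. The estimates of section 2 remain valid, and $d$ and $\rho$ are unchanged.

Give each entry the uniform variable $U=F(H_G-)+\upsilon\,(F(H_G)-F(H_G-))$, where $\upsilon$ is an independent uniform variable used to break ties. Let $Q(s)=\mathbb P_G(\chi=1,\ U\le s)$ for $s\le1$, and $Q(s)=sQ(1)$ for $s>1$. Then $Q$ is Lipschitz and $0\le Q'\le1$. We first show that

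$$Q(s)/s\text{ varies by at most }C\sqrt{\varepsilon_l}\text{ on }[e^{l-1},e^l]. \tag{B1}$$

This is trivial unless $\varepsilon_l$ is small. In that case, let $f_0$ and $f_1$ be the approximations (6) at level $l$, and put $P=f_1/(f_0+f_1)$. If $u$ is the midpoint of $u',u''\in[u_{l-1},u_l]$, then $\kappa_l$-convexity gives

$$f_i(u)\le e^{\kappa_lw_l^2/8}\sqrt{f_i(u')f_i(u'')}\qquad(i=0,1).$$

By (6) and (15), $\log(f_0+f_1)$ is affine up to $O(\varepsilon_l)$ on this interval. Adding the two inequalities therefore yields

$$\sqrt{P(u')P(u'')}+\sqrt{(1-P(u'))(1-P(u''))}\ge1-C\varepsilon_l .$$

The left side is at most $1-(P(u')-P(u''))^2/8$, so $P$ varies by at most $C\sqrt{\varepsilon_l}$.

For $s\in[e^{l-1},e^l]$ and $u'=F^{-1}(s)$,

$$\mu_1\{H_G<u'\}\le Q(s)\le\mu_1\{H_G\le u'\},$$

and the same holds for $\mu_0$ and $s-Q(s)$. By (6) and continuity, $Q(s)/s=P(u')+O(e^{-W})$. This proves (B1).

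Put $\pi=LQ(1/L)$, and suppose that $j=-\lfloor\log L\rfloor\in\mathcal J$. Sum (B1) over the levels between $1/L$ and $s/L$, using $\varepsilon_{j+i}\le e^{|i|/4}\bar\varepsilon_j$. This gives

$$|LQ(s/L)-\pi s|\le Cs\,e^{|\log s|}\sqrt{\bar\varepsilon_j}\le C(1+s^2)\sqrt{\bar\varepsilon_j}\qquad(s>0). \tag{B2}$$

Given the variables $U$, the outcomes are independent with success probabilities $Q'(U)$. Put $q_1(s)=Q'(s/L)$ and $q_0=1-q_1$. By (19), the probability in Theorem 2 equals, up to $C/L$,

$$\int_{0<s_1<\dots<s_K<s}e^{-s}\prod_{k\le K}\mathbf 1\{s_k\le L\bar F(t_k)\}\,q_{\epsilon_k}(s_k)\ ds_1\cdots ds_K\,ds .$$

Replace the factors $q_{\epsilon_k}$ by $\pi$ or $1-\pi$, one at a time. With the other variables fixed, $s_k$ ranges over a subinterval of $(0,s)$. By (B2), each replacement changes the integral by at most

$$C\sqrt{\bar\varepsilon_j}\int_0^\infty(1+s^2)s^{K-1}e^{-s}\,ds\le C\sqrt{\bar\varepsilon_j}.$$

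Hence $\mathcal E^*(L)\le\mathcal E(L)+C\sqrt{\bar\varepsilon_j}+C/L$. Theorem 1, (14) and the Cauchy–Schwarz inequality give $\operatorname{Av}\mathcal E^*\le C\sqrt\eta$. ∎
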